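# The Exact Computational Price of Extrapolation in Domain Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online domain generalization game, an adversary reweights a fixed collection of environments. Nonnegative weights model interpolation, and negative weights model extrapolation. Extrapolation is known to be NP-hard on some instances, but this does not say how far one can extrapolate efficiently or how much is lost beyond that point. We answer both questions for regularized linear predictors under *every* Lipschitz loss. Unless NP = RP, the smallest per-round regret of a polynomial-time player equals the largest gap between a two-dimensional instance and its Gaussian counterpart. One algorithm approaches this value for all losses. For the standard convex losses we evaluate it explicitly. Logistic regression with ridge parameter $\sigma$ and total negative weight $a$ costs exactly $\max_t\{a\log\cosh(t/2)-\sigma t^2/2\}$ per round, with a phase transition at $a=4\sigma$. We also find the exact price for general smooth, strongly convex risks, where a matching exponential query lower bound holds unconditionally.

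## 1 Introduction

A predictor trained on several environments is often deployed in a new one. A common model describes the new environment as a reweighting of the old ones. Convex weights give the setting of Group DRO (Sagawa et al., 2020). Allowing each weight to be as low as $-\alpha$ gives risk extrapolation (Krueger et al., 2021), which is meant to capture shifts larger than those seen in training.

Rosenfeld, Ravikumar and Risteski (2021) compared these models in a repeated game with strongly convex risks. They showed that Empirical Risk Minimization (ERM) has optimal logarithmic regret under interpolation, whereas sublinear regret under extrapolation is NP-hard. Their reduction uses specially constructed quadratics on a simplex, and it excludes a per-round regret which shrinks with the dimension. It leaves open whether a model such as logistic regression is hard to extrapolate, where the hardness begins, and whether it forces any fixed amount of excess risk. We therefore ask: **How far can a polynomial-time learner extrapolate, and exactly how much must it lose when it goes further?**

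Our contributions are as follows:

- For ridge-regularized linear prediction with any Lipschitz loss, convex or not, we determine the optimal per-round regret of efficient players at every $\alpha$ (Theorem 1). The lower bound matches the algorithm's constant and assumes only NP $\neq$ RP. For smooth regression losses this identifies the exact point at which sublinear regret becomes intractable (Corollary 1).
- For all convex Lipschitz regression losses, logistic regression, and support vector machines with $\sigma\le1$, the price is the distance from a one-dimensional function to its convex envelope. A deterministic gradient method attains it (Theorem 2). For the regression losses, the same constant governs single-round risk extrapolation (Corollary 2).
- For arbitrary smooth, strongly convex risks on a ball, we determine the price as a function of $\alpha$ and the curvature bounds. Improving on it is NP-hard and requires exponentially many queries (Theorem 3).

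## 2 The Extrapolation Game for Linear Predictors

**Game setup.** Fix a loss $\ell:\mathbb R\times\mathcal Y\to\mathbb R$ which is 1-Lipschitz in its first argument, a ridge parameter $\sigma>0$, a number of environments $E\ge2$, and $\alpha\ge0$. An *instance* consists of distributions $p^1,\dots,p^E$ on $\mathbb R^d\times\mathcal Y$, normalized so that $\mathbb E_{p^e}[xx^\top]\preceq I$. Their risks are

$$f_e(\beta)=\mathbb E_{p^e}\,\ell(\langle x,\beta\rangle,y)+\tfrac\sigma2\|\beta\|^2 .$$

The adversary's region is $\Lambda_\alpha=\{\lambda:\sum_e\lambda_e=1,\ \lambda_e\ge-\alpha\}$, and we write $F_\lambda=\sum_e\lambda_ef_e$. In round $t$ the player draws $\beta_t\in\mathbb R^d$. The adversary, who knows the past but not this draw, picks $\lambda_t\in\Lambda_\alpha$ and reveals it. The regret is

$$\sum_{t=1}^TF_{\lambda_t}(\beta_t)-\min_\beta\sum_{t=1}^TF_{\lambda_t}(\beta).$$

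Our results depend on $E$ and $\alpha$ through the largest total negative weight,

$$a:=(E-1)\alpha .$$

All lower bounds use the oblivious adversary who always plays $\lambda^*=(1+a,-\alpha,\dots,-\alpha)$.

**Efficient players.** Each environment is given as a finite list of rational examples with rational probabilities. We assume that $\ell$ can be evaluated to accuracy $h$ in time polynomial in $1/h$ and the length of its arguments. The loss, $\sigma$, $E$ and $\alpha$ are constants, while the dimension and the number of examples grow.

A player is *efficient* if its running time is polynomial in $T$ and the length of the instance. A rate $r$ is *attainable* if some efficient player has expected regret at most $rT$, on every instance and against every adversary, once $T$ exceeds a polynomial in the length of the instance. The *computational value* $\mathcal C(\alpha)$ is the infimum of the attainable rates.

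Without a time limit, regret $O(\sqrt{T\log T})$ is always possible (Appendix A.1). A positive value of $\mathcal C(\alpha)$ is therefore due entirely to computation.

## 3 A Two-Dimensional Measure of Difficulty

We will describe $\mathcal C(\alpha)$ using problems with only two features, $U$ and $X$. Given two distributions with expectations $\mathbb E_+$ and $\mathbb E_-$, write

$$\mathcal L:=(1+a)\,\mathbb E_+-a\,\mathbb E_- .$$

A *test* is a pair of finitely supported distributions of $(Y,U,V,X)\in\mathcal Y\times\mathbb R^3$, each satisfying

$$\mathbb E U^2\le1,\qquad \mathbb E V^2\le1,\qquad \mathbb E[X\mid Y,U,V]=0,\qquad \mathbb E[X^2\mid Y,U,V]\le V^2 .$$

Its *planted* and *Gaussian* objectives are

$$P(c,b)=\mathcal L\,\ell(cU+bX,Y)+\tfrac\sigma2(c^2+b^2),$$

$$G(c,b)=\mathcal L\,\mathbb E_g\,\ell(cU+bVg,Y)+\tfrac\sigma2(c^2+b^2),$$

where $g$ is an independent standard Gaussian. Define

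$$\gamma(a):=\sup_{\text{tests}}\Big\{\min_{c,b}G(c,b)-\min_{c,b}P(c,b)\Big\}.\tag{1}$$

The feature $U$ stands for a direction which the player can find, and $X$ for a useful direction which is hidden in high dimension. A player who misses the hidden direction obtains only Gaussian noise in its place. The number $\gamma(a)$ is the largest possible cost of this substitution. Its definition involves neither the dimension nor any model of computation.

## 4 Theoretical Results

We first record that every move of the adversary is a difference of two mixtures, and that only a bounded set of parameters matters. Let $R_0=2(1+2a)/\sigma$.

**Lemma 1.** *For each $\lambda\in\Lambda_\alpha$ there are mixtures $p_+,p_-$ of the environments such that $F_\lambda(\beta)=\mathcal L\,\ell(\langle x,\beta\rangle,y)+\frac\sigma2\|\beta\|^2$. The first term is $(1+2a)$-Lipschitz in $\beta$, so $F_\lambda(\beta)>F_\lambda(0)$ whenever $\|\beta\|>R_0$. These two conclusions also hold for the objectives $P$ and $G$ of any test.*

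The proof is in Appendix B. Since $P(0,0)=G(0,0)$, the lemma gives $\gamma(a)\le(1+2a)^2/(2\sigma)$. The test $U=V=X=0$ gives $\gamma(a)\ge0$.

### 4.1 Arbitrary Lipschitz Losses

**Theorem 1.** *For every $\varepsilon>0$ there is an efficient player with expected regret at most $(\gamma(a)+\varepsilon)T+O(\sqrt T)$, where the implied constant does not depend on the instance. Unless NP = RP, no rate below $\gamma(a)$ is attainable, and hence*

$$\mathcal C(\alpha)=\gamma\big((E-1)\alpha\big).$$

*Proof sketch.* The player solves a semidefinite relaxation. Its variables are a mean and a covariance for $\beta$, together with a distribution of predictions for each example. A solution is itself a test, whose Gaussian objective is the risk of a Gaussian predictor which the player can sample. Rounding therefore loses at most $\gamma(a)$.

Conversely, given any test, we replace $X$ by many independent copies and project the features onto a subspace encoding a SAT formula. If the formula is satisfiable, some predictor reads a single copy and obtains $P$. Otherwise every predictor spreads its weight over many copies, and the central limit theorem turns its risk into $G$. Appendix A gives the complete proof. ∎

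We call a loss of the form $\ell(t,y)=\ell(t-y)$, with $y\in\mathbb Q$, a *regression loss*. For smooth regression losses, Theorem 1 locates the boundary of tractability.

**Corollary 1.** *Let $\ell$ be a twice continuously differentiable regression loss with $m=-\inf\ell''$ and $M=\sup\ell''$ finite. Then $\gamma(a)=0$ if and only if*

$$(1+a)m+aM\le\sigma .$$

*When this holds, regret $O(\sqrt T)$ is efficiently achievable. Otherwise there is a fixed positive rate which is not attainable, unless NP = RP.*

*Proof.* Since $\ell$ is Lipschitz, $m,M\ge0$. Suppose the inequality holds. Taylor's theorem and the conditional mean of $X$ give

$$G(c,0)-P(c,b)\le\tfrac{b^2}{2}\big((1+a)m+aM-\sigma\big)\le0$$

for every test, so $\gamma(a)=0$. Every $F_\lambda$ is also convex, so online gradient descent on the ball of radius $R_0$ has regret $O(\sqrt T)$ (Zinkevich, 2003).

Now suppose the inequality fails. There are rational $y_+,y_-$ for which

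$$\varphi(t)=\tfrac\sigma2t^2+(1+a)\ell(t-y_+)-a\ell(t-y_-)$$

has $\varphi''(0)<0$. Its convex envelope is

$$\varphi^{**}(t)=\inf_\xi\mathbb E\,\varphi(t+\xi),\tag{2}$$

where $\xi$ ranges over finitely supported variables of mean zero. In particular, $\varphi^{**}(0)<\varphi(0)$.

Let $A$ be an affine function supporting $\varphi^{**}$ at zero. The function $\varphi-A$ is nonnegative, is positive at zero, and grows quadratically. Thus $b\mapsto\mathbb E(\varphi-A)(bg)$ is continuous, positive and coercive. It follows that $\min_b\mathbb E\varphi(bg)>\varphi^{**}(0)$.

By (2), some $\xi$ has $\mathbb E\varphi(\xi)<\min_b\mathbb E\varphi(bg)$. The test with $Y=y_\pm$, $U=0$, $V=1$ and $X=\xi/\sqrt{\mathbb E\xi^2}$ then has a positive gap. Theorem 1 completes the proof. ∎

### 4.2 Convex Losses

For convex losses the supremum in (1) reduces to a one-dimensional calculation. Define

$$\varphi_y(t)=\tfrac\sigma2t^2-a\,\ell(t,y),\qquad \bar\gamma(a)=\sup_{t,y}\big\{\varphi_y(t)-\varphi_y^{**}(t)\big\}.$$

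**Theorem 2.** *Suppose $\ell$ is convex in its first argument.*

1. *We have $\gamma(a)\le\bar\gamma(a)$. Online gradient descent on a convex surrogate has regret at most $\bar\gamma(a)T+O((1+2a)^2\sqrt T/\sigma)$, even if the adversary sees $\beta_t$ before moving.*
2. *We have $\gamma(a)=\bar\gamma(a)$ for every convex regression loss, for the logistic loss, and for the hinge loss when $\sigma\le1$. In particular:*

| Loss | Price per round $\gamma(a)$ | Positive exactly when |
|---|---|---|
| Logistic, $\log(1+e^{-yt})$ | $\max_t\{a\log\cosh(t/2)-\sigma t^2/2\}$ | $a>4\sigma$ |
| Huber of width $w$ | $a(a-\sigma w)_+/(2\sigma)$ | $a>\sigma w$ |
| Absolute | $a^2/(2\sigma)$ | $a>0$ |
| Hinge, $(1-yt)_+$, with $\sigma\le1$ | $a^2/(8\sigma)$ | $a>0$ |

Here the Huber loss is $t^2/(2w)$ for $|t|\le w$ and $|t|-w/2$ otherwise. Classification labels are $\pm1$.

*Proof.* Consider any test. Jensen's inequality gives $\mathbb E_+\ell(cU,Y)\le\mathbb E_+\ell(cU+bX,Y)$. Using also $\mathbb E_-X^2\le1$ and $\mathbb E_-UX=0$, we obtain

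$$G(c,0)-P(c,b)\le\mathbb E_-\big[\varphi_Y(cU)-\varphi_Y(cU+bX)\big]\le\bar\gamma(a),$$

where the last step is (2). Hence $\gamma(a)\le\bar\gamma(a)$.

For the algorithm, use the mixtures of Lemma 1 to define

$$\widetilde F_\lambda(\beta)=(1+a)\,\mathbb E_+\ell(\langle x,\beta\rangle,y)+\mathbb E_-\varphi_y^{**}(\langle x,\beta\rangle)+\tfrac\sigma2\big(\|\beta\|^2-\mathbb E_-\langle x,\beta\rangle^2\big).$$

All three terms are convex, and $\widetilde F_\lambda\le F_\lambda\le\widetilde F_\lambda+\bar\gamma(a)$. By (2), $\varphi_y^{**}(t)-\sigma t^2/2$ is an infimum of $a$-Lipschitz functions. Therefore $\widetilde F_\lambda$ is $3(1+2a)$-Lipschitz on the ball of radius $R_0$. Online gradient descent on that ball has surrogate regret $O((1+2a)R_0\sqrt T)$, which proves part 1.

For part 2, fix a label $y$ and a point $u$ such that either

- $u=0$, in which case set $U=0$; or
- $u$ minimizes $\ell(t,y)+\sigma t^2/2$, in which case set $U=1$.

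Take a finitely supported $\xi$ with mean zero and variance $s^2>0$. In both distributions let $Y=y$ and $V=1$. Let $X=0$ in the positive distribution and $X=\xi/s$ in the negative one. By Jensen's inequality and the choice of $u$,

$$G(c,b)=\mathbb E\,\ell(cU+bg,y)+\tfrac\sigma2(c^2+b^2)\ge\ell(u,y)+\tfrac\sigma2u^2 .$$

On the other hand,

$$P(u,s)=\ell(u,y)+\tfrac\sigma2u^2-\big(\varphi_y(u)-\mathbb E\varphi_y(u+\xi)\big).$$

Optimizing over $\xi$ gives

$$\gamma(a)\ge\varphi_y(u)-\varphi_y^{**}(u).\tag{3}$$

For a regression loss, changing $y$ translates $\varphi_y$ and adds an affine function. Taking $u=0$ and the supremum over $y$ in (3) thus gives $\gamma(a)\ge\bar\gamma(a)$.

For each loss in the table, $\varphi_y$ is an affine function plus a translate of $\sigma t^2/2-a\psi(t)$. In order, $\psi$ is $\log\cosh(t/2)$, the Huber function, $|t|$, and $|t|/2$. Each resulting even function is either convex or a double well which is convex outside its two minima. Its largest distance from its envelope is attained at the center and equals $\max_t\{a\psi(t)-\sigma t^2/2\}$. This gives the entries of the table.

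For the logistic loss the center is $u=0$. For the hinge loss with $y=1$ it is $u=1$, which minimizes $(1-t)_++\sigma t^2/2$ when $\sigma\le1$. Inequality (3) applies in both cases. ∎

The logistic price has the form of the Curie–Weiss free energy. Just above the threshold it is $(1+o(1))\,3(a-4\sigma)^2/(16\sigma)$. Strictly below the threshold every $F_\lambda$ is strongly convex, and ERM has logarithmic regret (Hazan et al., 2007). The ridge parameter therefore buys an exact range of efficient extrapolation, namely $\alpha\le4\sigma/(E-1)$.

The optimal player in Theorem 2 is deterministic. Random perturbations let a player with a global optimization oracle escape linear regret (Suggala and Netrapalli, 2020). For the losses in part 2, they cannot improve the worst-case rate of an efficient player at all, unless NP = RP.

The same constant settles the single-round objective of Krueger et al. (2021).

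**Corollary 2.** *For a nonconstant convex regression loss and any $\varepsilon>0$, the function $\max_{\lambda\in\Lambda_\alpha}F_\lambda(\beta)$ can be minimized to additive error $\gamma(a)+\varepsilon$ in polynomial time. If $\varepsilon<\gamma(a)$, minimizing it to error $\gamma(a)-\varepsilon$ is NP-hard.*

*Proof.* By Lemma 1 it suffices to work on the ball of radius $R_0$. For the upper bound, minimize the maximum of $\widetilde F_\lambda$ over the $E$ vertices of $\Lambda_\alpha$. This is a convex problem.

For the lower bound, take the instances of Proposition 1 in Appendix A.2 for a nearly optimal test. Move probability $h$ in the first environment to an example $(0,y_0)$. On the ball, this changes $F_{\lambda^*}$ by a constant plus $O(h)$. The loss is unbounded above, so we can choose $y_0$ to make $f_1>f_e$ on the ball for all $e\ne1$. The maximum over $\Lambda_\alpha$ is then $F_{\lambda^*}$, and the hardness gap changes by only $O(h)$. ∎

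### 4.3 General Strongly Convex Risks

We now allow arbitrary risks with $\sigma_{\min}I\preceq\nabla^2f_e\preceq\sigma_{\max}I$, meaning that they are $\sigma_{\min}$-strongly convex and $\sigma_{\max}$-smooth. These are the curvature assumptions used by Rosenfeld et al. (2021) for interpolation. Both the player and the comparator are restricted to the ball of radius $R$, on which we assume bounded gradients. Let

$$\rho=\big(a\sigma_{\max}-(1+a)\sigma_{\min}\big)_+ .$$

**Theorem 3.** *In this setting:*

1. *One gradient of each risk per round suffices for regret $\frac12\rho R^2T+O(\sqrt T)$.*
2. *Unless NP = RP, no rate below $\frac12\rho R^2$ is attainable, even for regularized Huber regression.*
3. *For each $\varepsilon>0$ there is $\kappa>0$ such that the following holds for all large $d$. Suppose a randomized player accesses the risks through values and derivatives at points of the ball, and its numbers of queries and rounds total at most $e^{\kappa d}$. Then on some instance its expected regret is at least $(\frac12\rho R^2-\varepsilon)T$.*

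*Proof.* Each $F_\lambda+\frac\rho2\|\cdot\|^2$ is convex. On the ball it exceeds $F_\lambda$ by an amount between $0$ and $\rho R^2/2$. Online gradient descent on these functions proves part 1. The other parts are trivial if $\rho=0$, so assume $\rho>0$ and put $M=\sigma_{\max}-\sigma_{\min}$.

For part 2, take $\sigma=\sigma_{\min}$. Let $\ell(t)=Mt^2/2$ on $[-R,R]$, extended along its tangent lines. The resulting risks satisfy the curvature bounds, and dividing them by $MR$ restores our Lipschitz normalization. Use the test $Y=U=0$, $V=1$, with $X=0$ in the positive distribution and $X$ a uniform sign in the negative one. Then $G\ge0$ and

$$P(0,R)=(\sigma-aM)R^2/2=-\rho R^2/2 .$$

Proposition 1 provides a planted predictor of norm exactly $R$, so Lemma 4 applies on the ball.

For part 3, draw a uniform unit vector $v$ and fix a small $\eta>0$. Let $f_e(\beta)=\sigma_{\max}\|\beta\|^2/2$ for $e\neq1$, and let

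$$f_1(\beta)=\tfrac{\sigma_{\max}}2\|\beta\|^2-\tfrac M2\big(\langle v,\beta\rangle-\eta R\big)_+^2 .$$

Then $F_{\lambda^*}\ge0$ outside the cap $\{\langle v,\beta\rangle\ge\eta R\}$, while

$$F_{\lambda^*}(Rv)\le-\tfrac12\rho R^2+\eta(1+a)MR^2 .$$

Fix the player's coins and run it with $f_1$ replaced by $f_2$. Each point which it queries or plays lies in the cap with probability at most $e^{-d\eta^2/2}$. Set $\kappa=\eta^2/4$. With probability at least $1-e^{-\kappa d}$, none of these points lies in the cap, and the run on the true instance is identical. On that event the regret is at least $-TF_{\lambda^*}(Rv)$. Otherwise it is nonnegative, because the adversary is constant. Choosing $\eta$ small and averaging over $v$ finishes the proof. ∎

## 5 Related Work

The closest result is the NP-hardness theorem of Rosenfeld et al. (2021), discussed in Section 1. Gu et al. (2025) prove NP-hardness for the related task of finding invariant predictors. Wang et al. (2024) optimize negatively weighted squared risks efficiently under causal assumptions. Dwork et al. (2026) study the sample complexity of domain generalization with adversarially chosen domains. To our knowledge, no earlier work determines the optimal regret of efficient players under extrapolation.

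Our proof of Theorem 1 draws on hardness of approximation. Raghavendra (2008) showed that a semidefinite solution yields both a rounding scheme and a matching hardness gadget. His theorem concerns constraint satisfaction and assumes the Unique Games Conjecture. Kindler et al. (2010) used the contrast between a single coordinate and a Gaussian sum to obtain sharp hardness for a geometric problem. Guruswami et al. (2016) and Briët et al. (2017) obtained such thresholds from smooth Label Cover, without the conjecture. Lemma 2 below is their subspace construction and decoding argument, in the form we need. Feldman et al. (2012) used related tools for agnostic learning of halfspaces.

What is new here is a matching algorithm and reduction for all Lipschitz losses with signed weights, together with the evaluation of their common value. The evaluation rests on the fact that rare, large features can supply variance while barely changing a Lipschitz loss. This allows the positive environment to penalize every diffuse predictor at almost no cost to the planted one.

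The distance to the convex envelope is the measure of nonconvexity of Aubin and Ekeland (1976). Hiding a well in a spherical cap is a standard oracle argument, in the tradition of Nemirovski and Yudin (1983). General reductions from online learning to approximate optimization appear in Hazan et al. (2018). Because $E$ is fixed, a finite net suffices for us.

## 6 Conclusion and Future Directions

For regularized linear prediction, the computational cost of extrapolation is a specific amount of excess risk per round. Two-dimensional instances determine it for every Lipschitz loss. For the usual convex losses it has an explicit formula, and convexifying the loss one example at a time is optimal among efficient methods unless NP = RP.

These are worst-case results for players who output linear predictors, and the instances attaining the convex formulas contain rare, large features. It would be useful to know the price under stronger tail assumptions and for richer predictors. Losses of quadratic growth also deserve a classification of their own, since a quadratic can be minimized efficiently on a ball even when it is nonconvex (Moré and Sorensen, 1983).

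## Appendix A: Proof of Theorem 1

### A.1 The Upper Bound

Fix a small rational $h>0$. The constants in $O(h)$ below depend only on $\sigma$, $E$ and $\alpha$.

First replace every feature vector of norm greater than $d/h$ by zero. This preserves $\mathbb E xx^\top\preceq I$. On the ball of radius $R_0$, it changes each risk by at most

$$R_0\,\mathbb E\big[\|x\|\mathbf 1\{\|x\|>d/h\}\big]\le R_0\,\tfrac hd\,\mathbb E\|x\|^2\le R_0h .$$

By Lemma 1 all minimizers lie in this ball, and the player will stay in it. We may therefore assume $\|x\|\le d/h$.

**The relaxation.** Fix $\lambda\in\Lambda_\alpha$ and index the examples of $p_+$ and $p_-$ separately by $i$. Let $\Gamma$ be the set of multiples of $h$ of magnitude at most $R_0d/h+h$. The variables are a vector $\mu$, a symmetric matrix $Z$, and, for each $i$, the law of a random variable $\xi_i\in\Gamma$. Minimize

$$\mathcal L\big[\mathbb E\,\ell(\xi_i,y_i)\big]+\tfrac\sigma2\operatorname{tr}Z\tag{4}$$

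subject to

$$Z\succeq\mu\mu^\top,\qquad \operatorname{tr}Z\le R_0^2,\qquad \mathbb E\xi_i=\langle x_i,\mu\rangle,\qquad \mathbb E\xi_i^2\le x_i^\top Zx_i+h^2 .$$

This is a bounded semidefinite program of polynomial size. It has an explicit strictly feasible point: take $\mu=0$ and $Z=R_0^2I/(2d)$, and mix the point mass at zero with a small amount of the uniform law on $\Gamma$. The ellipsoid method thus finds a feasible solution within $h$ of optimal in polynomial time (Grötschel et al., 1988).

Let $\beta^*$ minimize $F_\lambda$. Set $\mu=\beta^*$ and $Z=\beta^*\beta^{*\top}$, and let $\xi_i$ be an unbiased rounding of $\langle x_i,\beta^*\rangle$ to its neighbors in $\Gamma$. This is feasible. Hence the computed solution has value at most $\min F_\lambda+O(h)$.

**From the solution to a test.** For the computed solution put

$$S=Z-\mu\mu^\top,\qquad c_0=\|\mu\|,\qquad b_0=\sqrt{\operatorname{tr}S},\qquad s_i=\sqrt{x_i^\top Sx_i}.$$

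The standard deviation of $\xi_i$ is at most $s_i+h$. Let $\zeta_i$ be $\xi_i-\langle x_i,\mu\rangle$, scaled down to standard deviation $s_i$ if its standard deviation is larger than that. Then $\mathbb E|\langle x_i,\mu\rangle+\zeta_i-\xi_i|\le h$.

Draw $i$ from $p_+$ or $p_-$ and set

$$Y=y_i,\qquad U=\langle x_i,\mu\rangle/c_0,\qquad V=s_i/b_0,\qquad X=\zeta_i/b_0,$$

with the convention $0/0=0$. Since $\mathbb E_\pm xx^\top\preceq I$, this is a test. Since $c_0^2+b_0^2=\operatorname{tr}Z$, the value $P(c_0,b_0)$ exceeds (4) by at most $(1+2a)h$. Definition (1) now gives

$$\min G\le\min F_\lambda+\gamma(a)+O(h).\tag{5}$$

**Rounding.** For $\mathbf g\sim N(0,I_d)$, define

$$\beta(c,b)=c\,\mu/c_0+b\,S^{1/2}\mathbf g/b_0 .$$

Its prediction on example $i$ is distributed as $cU+bVg$, and $\mathbb E\|\beta(c,b)\|^2\le c^2+b^2$. Therefore $\mathbb EF_\lambda(\beta(c,b))\le G(c,b)$. Replacing a draw by zero whenever its norm exceeds $R_0$ only lowers $F_\lambda$.

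By Lemma 1, an $h$-net of the disc of radius $R_0$ contains a pair $(c,b)$ whose value is within $O(h)$ of $\min G$. For this pair, (5) shows that the nonnegative variable $F_\lambda(\beta(c,b))-\min F_\lambda$ has mean at most $\gamma(a)+O(h)$. By Markov's inequality, it is at most that bound plus $h$ with probability $\Omega(h)$.

Draw repeatedly for every pair in the net, evaluate $F_\lambda$ to accuracy $h$, and keep the best draw $\beta_\lambda$. Sampling with finite precision costs another $O(h)$. For any prescribed constant failure probability, constantly many draws give

$$\|\beta_\lambda\|\le R_0,\qquad F_\lambda(\beta_\lambda)\le\min F_\lambda+\gamma(a)+O(h).\tag{6}$$

**Playing online.** Let $\mathcal N$ be an $h$-net of $\Lambda_\alpha$ in the $\ell_1$ norm. Its size is constant. Compute $\beta_\lambda$ for all $\lambda\in\mathcal N$, so that (6) holds simultaneously with probability at least $1-h$.

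Subtracting $f_e(0)$ from each $f_e$ does not change regret, and it makes all risks bounded on the ball by a constant. Exponential weights over the $\beta_\lambda$ therefore has expected regret $O(\sqrt{T\log|\mathcal N|})$ to the best of them (Cesa-Bianchi and Lugosi, 2006).

The cumulative risk is $TF_{\bar\lambda}$, where $\bar\lambda=\frac1T\sum_t\lambda_t\in\Lambda_\alpha$. For the point $\lambda\in\mathcal N$ nearest to $\bar\lambda$, the centered functions $F_\lambda$ and $F_{\bar\lambda}$ differ by $O(h)$ on the ball. By (6), the total expected regret is at most $(\gamma(a)+O(h))T+O(\sqrt T)$. Choosing $h$ small proves the upper bound.

Using exact minimizers on a $1/T$-net instead gives the $O(\sqrt{T\log T})$ bound for unrestricted players stated in Section 2.

### A.2 The Lower Bound

**Proposition 1.** *Fix a test, a pair $(c,b)$, and $\varepsilon>0$. There is a polynomial-time map from SAT formulas to instances of the game with the following properties.*

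- *If the formula is satisfiable, some $\beta$ with $\|\beta\|^2=c^2+b^2$ has $F_{\lambda^*}(\beta)\le P(c,b)+\varepsilon$.*
- *Otherwise, $F_{\lambda^*}(\beta)\ge\min G-\varepsilon$ for every $\beta$.*

*Proof.* **Preparing the test.** In each of the two distributions, call the value of $(Y,U,V)$ the *type*. For a given type let $q=V^2-\mathbb E[X^2\mid\text{type}]$. Add to $X$ a conditionally independent variable which equals each of $\pm H$ with probability $q/(2H^2)$, and zero otherwise. The conditional variance of $X$ is now exactly $V^2$. The added variable has absolute mean $q/H$, so the change in $P(c,b)$ vanishes as $H\to\infty$. The function $G$ is unchanged.

Next shrink $U$ and $X$ slightly, and round their values and all probabilities to rationals, keeping the conditional means zero. Redefine $V$ as the conditional standard deviation of $X$. These changes can be made arbitrarily small in their effect on $P(c,b)$, and on $G$ over the disc of radius $R_0$. It thus suffices to treat a fixed test in which $U$, $X$ and the probabilities are rational and $\mathbb E[X^2\mid\text{type}]=V^2$.

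**The instance.** Apply Lemma 2 with a parameter $\delta$ chosen below. It gives a subspace $\mathcal H\subseteq(\mathbb R^k)^N$, where $k$ is constant and $N$ is a perfect square. Let $\Pi$ be the orthogonal projection onto $\mathcal H$, which is a rational matrix computable in polynomial time.

For each sign, generate an example as follows:

1. Draw a type from the corresponding distribution of the test.
2. Draw $k$ conditionally independent copies $\mathbf X=(X_1,\dots,X_k)$ of $X$.
3. Draw $v\in[N]$ uniformly, and let $\mathbf X^{(v)}\in(\mathbb R^k)^N$ equal $\mathbf X$ in block $v$ and zero elsewhere.
4. Output the label $Y$ and the features $x=(U,\sqrt N\,\Pi\mathbf X^{(v)})$.

This defines rational distributions $p_+$ and $p_-$ with $O(N)$ support points. Take $p^1=p_+$ and $p^2=\dots=p^E=p_-$.

For $\beta=(\beta_0,w)$, put $z=\sqrt N\,\Pi w\in\mathcal H$. Then

$$\langle x,\beta\rangle=\beta_0U+\langle\mathbf X,z_v\rangle,\qquad \mathbb E_v\|z_v\|^2=\|\Pi w\|^2\le\|w\|^2 .$$

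In either environment,

$$\mathbb E\langle x,\beta\rangle^2=\beta_0^2\,\mathbb EU^2+\mathbb EV^2\cdot\mathbb E_v\|z_v\|^2\le\|\beta\|^2,$$

so the instance satisfies the required normalization.

**Satisfiable formulas.** There is $z^*\in\mathcal H$ whose blocks are all standard basis vectors. Take $\beta=(c,bz^*/\sqrt N)$. Its squared norm is $c^2+b^2$. Given the type, its prediction is distributed as $cU+bX$. Hence $F_{\lambda^*}(\beta)=P(c,b)$.

**Unsatisfiable formulas.** Condition on the type and on $v$. Lemma 3 replaces $\langle\mathbf X,z_v\rangle$ by $\|z_v\|Vg$ while changing the expected loss by at most $K\|z_v\|_\infty$. The constant $K$ depends only on the prepared test, and in particular not on $\delta$ or $k$. Types with $V=0$ contribute no error. Consequently,

$$\begin{aligned}F_{\lambda^*}(\beta)&\ge\mathbb E_v\,G(\beta_0,\|z_v\|)-(1+2a)K\,\mathbb E_v\|z_v\|_\infty\\&\ge\min G-(1+2a)K\delta\|\beta\|,\end{aligned}$$

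where the second step uses Lemma 2. A minimizer of $F_{\lambda^*}$ has norm at most $R_0$. Choosing $\delta$ with $(1+2a)K\delta R_0\le\varepsilon$ completes the proof. ∎

To finish Theorem 1, choose a test whose gap is at least $\gamma(a)-\varepsilon$, and let $(c,b)$ minimize $P$. Proposition 1 gives an NP-hard gap of at least $\gamma(a)-3\varepsilon$ for $\min F_{\lambda^*}$. By Lemma 4, no smaller rate is attainable unless NP = RP. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## Appendix B: Lemmas

*Proof of Lemma 1.* At most $E-1$ coordinates of $\lambda$ are negative, so their total magnitude is some $a'\le a$. Write $\sum_e\lambda_ep^e=(1+a')q_+-a'q_-$ for mixtures $q_\pm$. Adding $(a-a')q_+$ to both parts gives the required form. The ridge term is unchanged because $\sum_e\lambda_e=1$.

By Cauchy–Schwarz, $\mathbb E_\pm|\langle x,\beta-\beta'\rangle|\le\|\beta-\beta'\|$. This proves the Lipschitz bound, and hence

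$$F_\lambda(\beta)-F_\lambda(0)\ge\tfrac\sigma2\|\beta\|^2-(1+2a)\|\beta\| .$$

In a test, both $(U,X)$ and $(U,Vg)$ have second-moment matrix at most $I$, so the same argument applies. ∎

**Lemma 2.** *For every $\delta\in(0,1)$ there are a constant $k$ and a polynomial-time map from SAT formulas to rational subspaces $\mathcal H\subseteq(\mathbb R^k)^N$, with $N$ a perfect square, such that:*

- *if the formula is satisfiable, $\mathcal H$ contains a vector whose blocks are all standard basis vectors;*
- *otherwise, $\mathbb E_v\|z_v\|_\infty\le\delta\,(\mathbb E_v\|z_v\|^2)^{1/2}$ for every $z\in\mathcal H$.*

*Proof.* We use the smooth Label Cover theorem of Guruswami et al. (2016), in the form stated by Briët et al. (2017). An instance is a regular graph on $[N]$, with a map $\pi_{\omega,v}:[k]\to[k']$ for each edge $\omega$ and each of its endpoints $v$. A labeling $A:[N]\to[k]$ satisfies $\omega=uv$ if $\pi_{\omega,u}(A(u))=\pi_{\omega,v}(A(v))$.

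The theorem says that for every $\zeta>0$ there is $\tau=\tau(\zeta)$ with the following property. For every $\eta>0$, there are constants $k,k'$ and a polynomial-time reduction from SAT to such instances for which:

1. Satisfiable formulas give instances in which some labeling satisfies every edge. For other formulas, every labeling satisfies less than a $\zeta$ fraction of the edges.
2. Every preimage $\pi_{\omega,v}^{-1}(j)$ has at most $\tau$ elements.
3. For every $v$ and $i\ne i'$, a random edge $\omega$ at $v$ has $\pi_{\omega,v}(i)=\pi_{\omega,v}(i')$ with probability at most $\eta$.
4. Any $\theta$ fraction of the vertices spans at least a $\theta^2/2$ fraction of the edges.

Choose the parameters in this order:

$$K_1=(32/\delta^2)^2,\quad \zeta=\frac{\delta^4}{256K_1^2},\quad \tau=\tau(\zeta),\quad K_2=(64\tau/\delta^2)^2,\quad \eta=\frac{\delta^4}{256K_2^2}.$$

Define $\mathcal H$ by the equations

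$$\sum_{i\in\pi_{\omega,u}^{-1}(j)}z_u(i)=\sum_{i\in\pi_{\omega,v}^{-1}(j)}z_v(i)\qquad\text{for all }\omega=uv\text{ and }j\in[k'].\tag{7}$$

If a labeling satisfies every edge, its indicator vectors solve (7). This proves the first claim.

For the second, suppose $z\in\mathcal H$ has $\mathbb E_v\|z_v\|^2=1$ and $\mathbb E_v\|z_v\|_\infty>\delta$. Let

$$W=\{v:\|z_v\|_\infty\ge\delta/4,\ \|z_v\|\le4/\delta\}.$$

Vertices failing the first condition contribute at most $\delta/4$ to $\mathbb E_v\|z_v\|_\infty$, and so do vertices failing the second. Thus $W$ contains at least a $\delta^2/8$ fraction of the vertices. By property 4 it spans at least a $\delta^4/128$ fraction of the edges.

For $v\in W$ define

$$A_v=\{i:|z_v(i)|\ge\delta/8\},\qquad B_v=\{i:|z_v(i)|\ge\delta/(16\tau)\}.$$

Then $1\le|A_v|\le K_1$ and $|B_v|\le K_2$. Call an edge inside $W$ *good* if, at both endpoints $v$, its map is injective on $B_v$. By property 3 and regularity, at most a $K_2^2\eta$ fraction of all edges lie inside $W$ and fail to be good. At least a $\delta^4/256$ fraction of all edges are therefore good.

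Consider a good edge $\omega=uv$. Pick $i$ with $|z_u(i)|\ge\delta/4$ and let $j=\pi_{\omega,u}(i)$. The other terms on the left of (7) lie outside $B_u$, so that side has magnitude at least $3\delta/16$. On the right, the terms outside $B_v$ contribute at most $\delta/16$, and at most one term lies in $B_v$. That term must have magnitude at least $\delta/8$. Hence $A_u$ and $A_v$ contain labels which satisfy $\omega$.

Label each $v\in W$ independently and uniformly from $A_v$. The expected fraction of satisfied edges is at least $\delta^4/(256K_1^2)=\zeta$, so the formula is satisfiable.

Finally, replace each block by $N$ copies constrained to be equal. This preserves both claims and makes the number of blocks a perfect square. ∎

**Lemma 3.** *Let $X_1,\dots,X_k$ be independent copies of a variable $X$ with mean zero, variance $V^2>0$ and finite third absolute moment. For every $z\in\mathbb R^k$ and every 1-Lipschitz $\psi$,*

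$$\Big|\mathbb E\,\psi\Big(\sum_iz_iX_i\Big)-\mathbb E\,\psi\big(\|z\|Vg\big)\Big|\le\frac{\mathbb E|X|^3}{V^2}\,\|z\|_\infty .$$

*Proof.* Assume $z\neq0$. The mean central limit theorem (Goldstein, 2010) says that a sum of independent mean-zero variables $\xi_i$, with total variance $s^2$, is within Wasserstein-1 distance $s^{-2}\sum_i\mathbb E|\xi_i|^3$ of $N(0,s^2)$. Apply it to $\xi_i=z_iX_i$ and use $\sum_i|z_i|^3\le\|z\|_\infty\|z\|^2$. ∎

**Lemma 4.** *Let $v_0$ and $\Delta>0$ be constants. Suppose a polynomial-time reduction maps satisfiable formulas to instances with $\min F_{\lambda^*}\le v_0$, and other formulas to instances with $\min F_{\lambda^*}\ge v_0+\Delta$, where the minima are over the player's parameter set. If a rate $r<\Delta$ is attainable, then NP = RP.*

*Proof.* Regret against a constant adversary is nonnegative, so $r\ge0$. Fix $r'\in(r,\Delta)$. Run the player against $\lambda^*$ for a sufficiently large polynomial number of rounds, and pick a round $t$ uniformly.

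The variable $F_{\lambda^*}(\beta_t)-\min F_{\lambda^*}$ is nonnegative and has mean at most $r$. For a satisfiable formula, Markov's inequality gives $F_{\lambda^*}(\beta_t)\le v_0+r'$ with probability at least $1-r/r'>0$. For any other formula, $F_{\lambda^*}(\beta_t)\ge v_0+\Delta$ always.

Evaluating $F_{\lambda^*}(\beta_t)$ to accuracy $(\Delta-r')/3$ distinguishes these outcomes. Repeating a constant number of times decides SAT with one-sided error. ∎
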